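# The Smallest Tangent Perturbation with a Prescribed Hermitian Spectrum, up to a Universal Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A$ be a Hermitian matrix with simple eigenvalues $\lambda$. Hrobat and Nakatsukasa, generalizing a bound of Li and Li, showed that a small perturbation of commutator form $E=AB-BA$ moves each eigenvalue by $O(\|E\|^2/\mathrm{gap})$. We study the converse problem for Hermitian $E$. Given a spectrum $\mu$ that majorizes $\lambda$, how small can $E$ be if $A+E$ is to have spectrum $\mu$?

We give an explicit formula for the minimum, exact up to universal constant factors. It holds in the spectral norm and in every Schatten $p$-norm with $p\ge2$, and a single perturbation is near-optimal in all these norms. Nothing is assumed about the size of the gaps or of the perturbation. Equivalently, we determine how close to diagonal a matrix in the Schur–Horn theorem can be.

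For equispaced eigenvalues, the answer is governed by the largest eigenvalue shift and the bounded lower oscillation norm of the partial sums of the shifts. For a semibounded diagonal operator with compact resolvent, we characterize exactly the spectra produced by bounded self-adjoint perturbations with zero diagonal.

## 1. Introduction

The perturbation theory of Hermitian matrices starts from a result that admits a converse. Let $A$ and $A+E$ be Hermitian, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and $\mu_1\ge\dots\ge\mu_n$. Weyl's theorem gives
$$|\mu_i-\lambda_i|\le\|E\|,$$
where $\|\cdot\|$ is the spectral norm. Every $\mu$ with $\max_i|\mu_i-\lambda_i|\le\varepsilon$ does occur for some $\|E\|\le\varepsilon$. Mirsky's theorem [14] plays the same role for all unitarily invariant norms.

Structured perturbations obey stronger bounds. Suppose that $A$ has two diagonal blocks whose spectra are at distance $\eta$, and that $E$ is block off-diagonal. Building on quadratic residual bounds such as [13], Li and Li [12] proved
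$$|\mu_i-\lambda_i|\le\frac{2\|E\|^2}{\eta+\sqrt{\eta^2+4\|E\|^2}}.$$
Zhang and Li [16] recently extended this to all unitarily invariant norms.

Hrobat and Nakatsukasa [10] traced the quadratic behavior to the fact that $E=AB-BA$ is tangent to the manifold of matrices isospectral to $A$. For tangent perturbations they obtained a bound of order $\|E\|^2/\eta_i$, valid when $\|E\|$ is small compared with the gap $\eta_i$ around $\lambda_i$. For Hermitian $A$ and skew-Hermitian $B$ they also obtained the bound $\|B\|\|E\|$, and pointed out that one tight cluster of eigenvalues can spoil it.

These results give necessary conditions on $\mu$. In this work we ask for a complete list: *which spectra can a tangent perturbation of a given size produce?* Bounds on individual eigenvalues do not answer this question, even approximately (Example 5.3).

Take $A=\operatorname{diag}(\lambda)$. When the eigenvalues are simple, $E$ is tangent exactly when its diagonal is zero. Define
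$$\mathcal E(\lambda,\mu)=\{E=E^*:\ \operatorname{diag}(E)=0,\ A+E\text{ has eigenvalues }\mu\}.$$
Introduce the shifts, their partial sums, and the gaps:
$$\delta_i=\mu_i-\lambda_i,\qquad m_k=\delta_1+\dots+\delta_k,\qquad g_k=\lambda_k-\lambda_{k+1},$$
with $m_0=0$ and $g_0=g_n=0$. By the Schur–Horn theorem [9, 15], $\mathcal E(\lambda,\mu)$ is nonempty if and only if $\lambda\prec\mu$, that is, $m_k\ge0$ for all $k$ and $m_n=0$.

A *window* is a set $J=\{a,\dots,b\}$ of consecutive indices. We assign to it the number
$$\omega(J)=\sum_{i=a}^b\delta_i^2+2\sum_{k=a-1}^{b}g_k\Big(m_k-\min_{a-1\le l\le b}m_l\Big).\tag{1.1}$$
For any $T\subseteq\{1,\dots,n\}$, let $\omega(T)$ be the sum of $\omega(J)$ over the maximal windows contained in $T$. Define $\tau_1\ge\dots\ge\tau_n\ge0$ by requiring that $k\mapsto\tau_1^2+\dots+\tau_k^2$ be the least concave majorant of
$$\rho_k=\max_{|T|\le k}\omega(T),\qquad k=0,\dots,n.$$
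We write $s_1(E)\ge\dots\ge s_n(E)$ for the singular values of $E$.

**Theorem 1.1 (The smallest tangent perturbation).** *Let $\lambda,\mu\in\mathbb R^n$ be nonincreasing, with $\lambda\prec\mu$.*

*(i) Every $E\in\mathcal E(\lambda,\mu)$ satisfies*
$$\sum_{j\le k}\tau_j^2\le2\sum_{j\le k}s_j(E)^2,\qquad k=1,\dots,n.$$
*The constant $2$ is best possible.*

*(ii) There is a real symmetric $E_\star\in\mathcal E(\lambda,\mu)$ with*
$$\sum_{j\le k}s_j(E_\star)^2\le500^2\sum_{j\le k}\tau_j^2,\qquad k=1,\dots,n.$$

In the spectral norm, the theorem reads
$$\frac{\tau_1}{\sqrt2}\le\min_{E\in\mathcal E(\lambda,\mu)}\|E\|\le500\,\tau_1,\qquad\tau_1^2=\max_{J\text{ window}}\frac{\omega(J)}{|J|}.\tag{1.2}$$
A *Q-norm* is a norm whose square is a unitarily invariant norm of $X^*X$ [1, §IV.2]. The Schatten $p$-norms with $2\le p\le\infty$ are examples. By Ky Fan's dominance theorem, every Q-norm satisfies
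$$\frac1{\sqrt2}\|\operatorname{diag}(\tau)\|_Q\le\min_{E\in\mathcal E(\lambda,\mu)}\|E\|_Q\le\|E_\star\|_Q\le500\,\|\operatorname{diag}(\tau)\|_Q .$$
Thus, apart from the constants, no eigenvalue bound for Hermitian tangent perturbations in terms of $\lambda$ and such a norm can say more than majorization and part (i). The restriction to Q-norms is needed (Example 5.2). The constant $500$ has not been optimized, and the theorem does not replace the sharp two-block constants of [12, 16].

Part (ii) is also a quantitative version of Horn's theorem. There are finite algorithms that produce a matrix with given diagonal and spectrum [3, 7], and there is a parametrization of all such matrices [8]. They do not address the size of the off-diagonal part. The closest quantitative result we know is that of Chen and Li [5, Theorem 2.2]. It gives an off-diagonal part of size $O(\|\delta\|^{1/2})$ as $\delta\to0$, with $A$ and $n$ fixed. Our estimate is two-sided, non-asymptotic, and independent of the dimension.

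Independence of the dimension lets us pass to operators. Bownik, Jasper and Siudeja [2] described the diagonals of unbounded self-adjoint operators with discrete spectrum. For semibounded operators, Theorem 6.1 decides when the off-diagonal part can be taken bounded.

The paper is arranged as follows. Section 2 fixes notation and interprets $\omega$. Section 3 proves the eigenvalue bounds of part (i), and Section 4 constructs $E_\star$. Section 5 treats equispaced eigenvalues and gives examples. Section 6 deals with operators.

## 2. Description of the tangent space and of the window functional

The entries of $AB-BA$ are $(\lambda_i-\lambda_j)B_{ij}$, so every commutator with $A$ has zero diagonal. If the $\lambda_i$ are distinct, every Hermitian $E$ with zero diagonal equals $AB-BA$ for the skew-Hermitian matrix with off-diagonal entries
$$B_{ij}=\frac{E_{ij}}{\lambda_i-\lambda_j}.$$
This is the characterization used in [10]. Theorem 1.1 allows repeated eigenvalues. In that case part (i) still applies to all Hermitian tangent perturbations, while $E_\star$ has zero diagonal but need not be a commutator with $A$.

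For $x\in\mathbb R^n$, let $S_k(x)$ be the sum of its $k$ largest entries, with $S_0=0$. We write $x\prec_w y$ if $S_k(x)\le S_k(y)$ for all $k$. Squares of vectors are taken entrywise. We use the unitarily invariant norms
$$\|X\|_{(k)}=\Big(\sum_{j\le k}s_j(X)^2\Big)^{1/2}=\max_Q\|XQ\|_F,$$
where $Q$ ranges over the orthogonal projectors of rank $k$. They satisfy $\|X\|_{(k)}\le\|X\|_F$ and $\|X\|_{(k)}\le\sqrt k\,\|X\|$.

The sequence $\rho_k$ is nondecreasing and $\rho_0=0$. Its least concave majorant has the same two properties, so $\tau$ is well defined. The first slope of the majorant is $\max_k\rho_k/k$, which gives the formula for $\tau_1$ in (1.2). By updating the sums and the minimum in (1.1) as $b$ increases, one can compute $\tau_1$ in $O(n^2)$ operations.

**Lemma 2.1.** *Let $\lambda\prec\mu$ be nonincreasing. For every index set $T$,*
$$\omega(T)=\max_z\sum_{i\in T}\big[(\mu_i-z_i)^2-(\lambda_i-z_i)^2\big],$$
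*where $z$ ranges over the nonincreasing vectors with $z_i=\lambda_i$ for $i\notin T$.*

*Proof.* Put $u=\lambda-z$ and $u_0=u_{n+1}=0$. The $i$-th summand equals $\delta_i^2+2\delta_iu_i$. Let $\{a,\dots,b\}$ be a maximal window in $T$, and let $m_l$ be the minimum of $m_{a-1},\dots,m_b$. Since $u_{a-1}=u_{b+1}=0$, summation by parts gives
$$\sum_{i=a}^b\delta_iu_i=\sum_{k=a-1}^b(m_k-m_l)(u_k-u_{k+1}).$$
The terms $k=0$ and $k=n$ vanish when present, because $m_0=m_n=0$ forces $m_l=0$. For the other terms,
$$u_k-u_{k+1}=g_k-(z_k-z_{k+1})\le g_k.$$
Hence the sum in the statement is at most $\omega(T)$.

For equality, take $z_i=\lambda_{a-1}$ for $a\le i\le l$ and $z_i=\lambda_{b+1}$ for $l<i\le b$, in every maximal window. Here $\lambda_0=\lambda_1$ and $\lambda_{n+1}=\lambda_n$. This $z$ is nonincreasing, and among the indices $k$ of the sum it can drop only at $k=l$. ∎

For $T=\{1,\dots,n\}$ we get $\omega(T)=\sum\mu_i^2-\sum\lambda_i^2$, which equals $\|E\|_F^2$ for every $E\in\mathcal E(\lambda,\mu)$. So $\omega$ localizes this identity to a part of the spectrum.

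## 3. Non-asymptotic bounds on perturbed eigenvalues

**Theorem 3.1 (Window inequalities).** *If $E\in\mathcal E(\lambda,\mu)$ and $|T|=k\ge1$, then*
$$\omega(T)\le2\|E\|_{(k)}^2 .$$

*Proof.* Let $z$ attain the maximum in Lemma 2.1. Let $Z=\operatorname{diag}(\lambda-z)$, and let $\Pi$ be the coordinate projector on $T$, so that $\Pi Z=Z$.

Mirsky's theorem [14] states that, in any unitarily invariant norm, the diagonal matrix of differences of the ordered eigenvalues of two Hermitian matrices is no larger than the difference of the matrices. Applied to $A+E$ and $\operatorname{diag}(z)$, it gives
$$\sum_{i\in T}(\mu_i-z_i)^2\le\|Z+E\|_{(k)}^2 .$$
For an orthogonal projector $Q$ of rank $k$,
$$\begin{aligned}\|(Z+E)Q\|_F^2&=\|(Z+\Pi E)Q\|_F^2+\|(I-\Pi)EQ\|_F^2\\&\le\|Z+\Pi E\|_F^2+\|EQ\|_F^2\\&=\|Z\|_F^2+\|\Pi E\|_F^2+\|EQ\|_F^2 .\end{aligned}$$
The last step uses $\operatorname{tr}(ZE)=0$. Each of the last two terms is at most $\|E\|_{(k)}^2$, and $\|Z\|_F^2=\sum_{i\in T}(\lambda_i-z_i)^2$. ∎

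*Proof of Theorem 1.1(i).* The sequence $2\|E\|_{(k)}^2$, extended by $0$ at $k=0$, is concave and nondecreasing. By Theorem 3.1 it majorizes $\rho_k$, so it also majorizes the least concave majorant.

For sharpness, take $\lambda=(1,0)$ and $E_{12}=E_{21}=\varepsilon$. Then $\delta_1(1+\delta_1)=\varepsilon^2$, so $\tau_1^2\ge\omega(\{1\})=2\varepsilon^2-\delta_1^2$. The ratio of the right-hand side to $\|E\|^2$ tends to $2$ as $\varepsilon\to0$. ∎

**Remark 3.2.** Choosing $z_i=\lambda_{b+1}$ on a window with $b<n$ gives
$$\sum_{i=a}^b(\lambda_i-\lambda_{b+1})\,\delta_i\le(b-a+1)\|E\|^2 .$$
There is a mirror inequality with $\lambda_{a-1}$ in place of $\lambda_{b+1}$. For $a=b$, the two give
$$-\|E\|^2/g_{i-1}\le\delta_i\le\|E\|^2/g_i$$
whenever these gaps are positive, with no smallness assumption on $E$. For longer windows they bound a weighted mean of the shifts by $\|E\|^2$ divided by the mean distance from the window to $\lambda_{b+1}$ or $\lambda_{a-1}$. This remains informative when the individual gaps are much smaller than $\|E\|$.

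## 4. Construction of the perturbation

We start from $\operatorname{diag}(\mu)$ and move its diagonal to $\lambda$ by Givens rotations. This device is classical [3, 7]. The difficulty is to choose the rotations so that the off-diagonal entries do not accumulate.

A *weight* is a symmetric $n\times n$ matrix $c$ with nonnegative entries. Its *edges* are the pairs $\{i,j\}$ with $i\ne j$ and $c_{ij}>0$, and its *degrees* are the numbers $\sum_{j\ne i}c_{ij}$. For $x\in\mathbb R^n$ define
$$(L_cx)_i=\sum_jc_{ij}(x_i-x_j),\qquad\Gamma_c(x)_i=\sum_jc_{ij}(x_i-x_j)^2 .$$
Thus $L_c$ is the graph Laplacian of $c$. Until the end of Section 4.4 we assume that $\lambda$ is strictly decreasing.

### 4.1. From the window inequalities to a Laplacian

**Lemma 4.1.** *There is a weight $c$ such that*
$$L_c\lambda=\delta,\qquad w:=\delta^2+\Gamma_c(\lambda)\prec_w\tau^2 .$$

The proof is by duality. The dual estimate is a one-sided, discrete version of the Lipschitz truncation argument from the theory of Hardy–Sobolev spaces. Compare (4.1) below with the pointwise characterization in [11].

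*Proof.* Suppose there is no such weight. Then the polyhedra
$$\mathcal C=\{(L_c\lambda,\Gamma_c(\lambda)):c\text{ a weight}\},\qquad\mathcal K=\{(\delta,v-\delta^2):v\prec_w\tau^2\}$$
are disjoint, so they can be strictly separated. Since $\mathcal C$ is a cone, there are $\phi,y\in\mathbb R^n$ such that $(p,q)\mapsto\phi^Tp-y^Tq$ is nonpositive on $\mathcal C$ and positive on $\mathcal K$.

Testing on weights with one edge gives
$$\phi_i-\phi_j\le(y_i+y_j)(\lambda_i-\lambda_j),\qquad i<j.\tag{4.1}$$
The entries of $v$ may be decreased arbitrarily, so $y\ge0$. Put $T_t=\{i:y_i>t\}$. Taking for $v$ the permutation of $\tau^2$ that is ordered like $y$, we obtain
$$\phi^T\delta+y^T\delta^2>\int_0^\infty S_{|T_t|}(\tau^2)\,dt\ge\int_0^\infty\omega(T_t)\,dt.\tag{4.2}$$
We show that (4.1) implies the opposite inequality.

For $t\ge0$ and $G\subseteq\{i:y_i\le t\}$, define
$$V(G,t)=2t\sum_kg_km_k-\sum_{(p,q)}m_{pq}\,d_{pq}(t).$$
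Here $(p,q)$ runs over the pairs of consecutive elements $p<q$ of $G$, and
$$m_{pq}=\min_{p\le l<q}m_l\ge0,\qquad d_{pq}(t)=2t(\lambda_p-\lambda_q)-(\phi_p-\phi_q).$$
By (4.1), $d_{pq}(t)\ge0$. The function $V$ has four properties.

(a) $V(G,0)\le0$.

(b) If $G$ contains all indices, then $V(G,t)=\sum_{k=1}^{n-1}m_k(\phi_k-\phi_{k+1})=\phi^T\delta$.

(c) Adding to $G$ an index $r$ with $y_r\le t$ does not increase $V(G,t)$. If $r$ lies between consecutive elements $p<q$, then $d_{pq}=d_{pr}+d_{rq}$ and $m_{pq}\le\min(m_{pr},m_{rq})$. Otherwise at most one new nonnegative term is subtracted.

(d) $V(G,t)$ is affine in $t$. If $T$ is the complement of $G$, its slope is
$$2\sum_kg_km_k-2\sum_{(p,q)}m_{pq}\sum_{k=p}^{q-1}g_k=\omega(T)-\sum_{i\in T}\delta_i^2 .$$
Indeed, a pair with $q=p+1$ contributes zero, and any other pair corresponds to the maximal window $\{p+1,\dots,q-1\}$ of $T$. For a maximal window containing $1$ or $n$ nothing is subtracted, and the minimum in (1.1) is zero.

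Now take $G=\{i:y_i\le t\}$ and let $t$ increase from $0$ to $\max_iy_i$. The function $V$ starts at a nonpositive value and ends at $\phi^T\delta$. It has the slope given in (d), and its jumps are downward by (c). Therefore
$$\phi^T\delta\le\int_0^\infty\Big(\omega(T_t)-\sum_{i\in T_t}\delta_i^2\Big)dt=\int_0^\infty\omega(T_t)\,dt-y^T\delta^2,$$
which contradicts (4.2). ∎

### 4.2. From the Laplacian to a doubly stochastic matrix

The weight in Lemma 4.1 may have very large degrees. We remove this defect by passing to a resolvent. Inverses of M-matrices were used to produce symmetric doubly stochastic matrices in [4]. The additional point here is the second-moment identity (4.3).

Write $\nu(s)=\lambda+s\delta$, so that $\nu(0)=\lambda$ and $\nu(1)=\mu$.

**Lemma 4.2.** *There is a symmetric doubly stochastic matrix $P$ such that $P\mu=\lambda$ and*
$$\Gamma_P(\nu(s))\prec_w4\tau^2,\qquad0\le s\le1 .$$

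*Proof.* Take $c$ and $w$ from Lemma 4.1, and set $P=(I+L_c)^{-1}$. The matrix $I+L_c$ is symmetric and strictly diagonally dominant, with positive diagonal and nonpositive off-diagonal entries. Hence $P$ is symmetric and entrywise nonnegative. It fixes the all-ones vector, so it is doubly stochastic. Since $(I+L_c)\lambda=\mu$, we have $P\mu=\lambda$.

From $\lambda_i^2-\lambda_j^2=2\lambda_i(\lambda_i-\lambda_j)-(\lambda_i-\lambda_j)^2$ we get
$$(L_c\lambda^2)_i=2\lambda_i\delta_i-\Gamma_c(\lambda)_i .$$
Thus $(I+L_c)\lambda^2=\mu^2-w$, and so
$$\sum_jP_{ij}(\mu_j-\lambda_i)^2=(P\mu^2)_i-\lambda_i^2=(Pw)_i.\tag{4.3}$$
Next,
$$\nu_i(s)-\nu_j(s)=(\lambda_i-\mu_j)+s\delta_i+(1-s)\delta_j .$$
The square of the right-hand side is at most $2(\lambda_i-\mu_j)^2+2s\delta_i^2+2(1-s)\delta_j^2$. Using (4.3) and $\delta^2\le w$, we find
$$\Gamma_P(\nu(s))\le2Pw+2s\,w+2(1-s)Pw$$
entrywise. Since $P$ is doubly stochastic, $S_k(Pw)\le S_k(w)\le S_k(\tau^2)$. The claim follows because $S_k$ is monotone and subadditive. ∎

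### 4.3. Moving the diagonal by Givens rotations

We first make the graph sparse, by the usual Carathéodory argument. This is the step that keeps the dimension out of the estimates.

**Lemma 4.3.** *Given a weight $c$ and $\nu\in\mathbb R^n$, there is a weight $c'$ with the same degrees, with $L_{c'}\nu=L_c\nu$ and $\Gamma_{c'}(\nu)=\Gamma_c(\nu)$, and with the following property. If a real symmetric matrix $M$ is supported on the edges of $c'$ and its rows have Euclidean norm at most $r$, then $\|M\|\le2\sqrt3\,r$.*

*Proof.* We are prescribing three linear functionals of the weight at each index. Among the weights with the prescribed values, choose $c'$ with the fewest edges.

Suppose that a set of $p$ indices spans more than $3p$ edges. Then some nonzero signed weight supported on these edges is annihilated by the $3p$ functionals at those indices. The other functionals do not involve these edges. Adding a suitable multiple of this signed weight to $c'$ preserves nonnegativity and removes an edge, a contradiction.

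By Hall's marriage theorem, we can therefore assign each edge to one of its endpoints so that no index receives more than three edges. Write $M=F+F^T$, where row $i$ of $F$ holds the entries on the edges assigned to $i$. By Cauchy–Schwarz,
$$\|Fx\|^2\le3\sum_{i,j}F_{ij}^2|x_j|^2\le3r^2\|x\|^2 .\qquad∎$$

Fix $\theta=1/110$ and $\kappa=(1-2\theta)^{-1}=110/108$. Let $\operatorname{off}(H)$ denote $H$ with its diagonal set to zero.

**Lemma 4.4.** *Let $H$ be real symmetric with diagonal $\nu$, and let $c$ be a weight with degrees at most $\theta$. There is an orthogonal matrix $U$ such that $H'=UHU^T$ has diagonal $\nu-L_c\nu$ and*
$$\|\operatorname{off}(H')\|_{(k)}\le\|\operatorname{off}(H)\|_{(k)}+11.5\,S_k(\Gamma_c(\nu))^{1/2},\qquad k=1,\dots,n.$$

*Proof.* Replace $c$ by the weight of Lemma 4.3, and discard the edges with $\nu_i=\nu_j$. Put $\gamma=\Gamma_c(\nu)$. For an edge $e=\{i,j\}$ with $\nu_i>\nu_j$, let $\ell_e=\nu_i-\nu_j$ and $c_e=c_{ij}$. Number the edges $1,\dots,p$ in order of nondecreasing $\ell_e$.

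*Choice of the rotations.* We process the edges in this order. At edge $e=\{i,j\}$ we lower the $i$-th diagonal entry by $c_e\ell_e$ and raise the $j$-th by the same amount. After all the edges, the diagonal is $\nu-L_c\nu$.

Let $h$ be the current matrix when $e$ is reached. No earlier edge is longer than $e$, so each diagonal entry has moved by at most $\theta\ell_e$. Therefore
$$d:=h_{ii}-h_{jj}\ge\ell_e/\kappa .$$
A rotation by $\vartheta$ in the plane $(i,j)$ changes $h_{ii}$ into
$$h_{ii}-d\sin^2\vartheta+h_{ij}\sin2\vartheta .$$
Choose $\vartheta_0\in[0,\pi/2]$ with $\sin^2\vartheta_0=c_e\ell_e/d\le\kappa c_e$. At one of the angles $\pm\vartheta_0$, the new entry is at most $h_{ii}-c_e\ell_e$. By continuity, some rotation $G_e$ makes exactly the required change, with an angle $\vartheta_e$ satisfying
$$\sin^2\vartheta_e\le\kappa c_e.\tag{4.4}$$
The rotation preserves $h_{ii}+h_{jj}$ and all other diagonal entries.

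*Estimate of the off-diagonal part.* Let $U=G_p\cdots G_1$ and $N=\operatorname{diag}(\nu)$. Then
$$\operatorname{off}(H')=U\operatorname{off}(H)U^T+(UN-NU)U^T+\operatorname{diag}(L_c\nu),\tag{4.5}$$
and
$$UN-NU=\sum_eX_e,\qquad X_e=G_p\cdots G_{e+1}(G_eN-NG_e)G_{e-1}\cdots G_1 .$$

Let $Y_e$ be the symmetric matrix with $|\sin\vartheta_e|$ in positions $(i,j)$ and $(j,i)$ and zeros elsewhere. Put $Y=\sum_eY_e$. By (4.4), the rows of $Y$ have squared norm at most $\kappa\theta=1/108$, so Lemma 4.3 gives $\|Y\|\le1/3$. Hence
$$W=I+Y+Y^2+\cdots$$
converges, and $\|W\|\le3/2$.

In what follows, absolute values of matrices and inequalities between matrices are entrywise. We have $|G_e|\le I+Y_e$. When a product of factors $I+Y_e$ with distinct $e$ is expanded, its terms of degree $r$ are among the terms of $Y^r$. So both partial products in $X_e$ are bounded in absolute value by $W$. Also $|G_eN-NG_e|=\ell_eY_e$. Thus, for any set $\mathcal F$ of edges,
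$$\Big|\sum_{e\in\mathcal F}X_e\Big|\le WR_{\mathcal F}W,\qquad R_{\mathcal F}=\sum_{e\in\mathcal F}\ell_eY_e.\tag{4.6}$$
By (4.4), row $i$ of $R_{\mathcal F}$ has squared norm at most $\kappa\gamma_i$.

Fix $k$, and let $K$ be a set of $k$ indices at which $\gamma$ is largest. Let $\mathcal F_1$ consist of the edges that meet $K$, and $\mathcal F_2$ of the others. Then
$$\|R_{\mathcal F_1}\|_F^2\le2\kappa S_k(\gamma).$$
For $i\notin K$ we have $\gamma_i\le S_k(\gamma)/k$, and the rows of $R_{\mathcal F_2}$ indexed by $K$ vanish. Lemma 4.3 then gives
$$\|R_{\mathcal F_2}\|\le2\sqrt3\,\big(\kappa S_k(\gamma)/k\big)^{1/2}.$$
Entrywise domination by a nonnegative matrix implies domination in both the Frobenius and the spectral norm. So (4.6) yields
$$\begin{aligned}\|UN-NU\|_{(k)}&\le\|W\|^2\big(\|R_{\mathcal F_1}\|_F+\sqrt k\,\|R_{\mathcal F_2}\|\big)\\&\le\tfrac94\sqrt\kappa\,(\sqrt2+2\sqrt3)\,S_k(\gamma)^{1/2}\le11.1\,S_k(\gamma)^{1/2}.\end{aligned}$$
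Finally, $(L_c\nu)_i^2\le\theta\gamma_i$ by Cauchy–Schwarz. The last term of (4.5) therefore has norm at most $0.1\,S_k(\gamma)^{1/2}$. ∎

### 4.4. Proof of Theorem 1.1(ii)

Let $P$ be given by Lemma 4.2. Fix $s\in(0,1]$ and write $\nu=\nu(s)=(1-s)\lambda+s\mu$. Both $\lambda$ and $\mu$ are nonincreasing, so
$$\nu_i-\nu_j\ge s(\mu_i-\mu_j)\ge0,\qquad i<j.$$
Define a weight by
$$c_{ij}=\theta s\,P_{ij}\,\frac{\mu_i-\mu_j}{\nu_i-\nu_j}\quad\text{if }\mu_i\ne\mu_j,$$
and $c_{ij}=0$ otherwise. Then $0\le c_{ij}\le\theta P_{ij}$, so the degrees are at most $\theta$. Moreover $L_c\nu=\theta s(\mu-P\mu)=\theta s\,\delta$, and hence
$$\nu-L_c\nu=\nu\big((1-\theta)s\big).$$
We also have
$$\Gamma_c(\nu)_i=\theta s\sum_jP_{ij}(\mu_i-\mu_j)(\nu_i-\nu_j)\le\frac{\theta s}2\big(\Gamma_P(\mu)_i+\Gamma_P(\nu)_i\big).$$
By Lemma 4.2, $S_k(\Gamma_c(\nu))\le4\theta s\,S_k(\tau^2)$.

Start with $H_0=\operatorname{diag}(\mu)$, and apply Lemma 4.4 successively with $s=1,\,1-\theta,\,(1-\theta)^2,\dots$. This produces real symmetric matrices $H_r$ with eigenvalues $\mu$ and diagonal $\nu((1-\theta)^r)$. For all $r$ and $k$,
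$$\|\operatorname{off}(H_r)\|_{(k)}\le23\sqrt\theta\sum_{j\ge0}(1-\theta)^{j/2}\,S_k(\tau^2)^{1/2}\le\frac{46}{\sqrt\theta}\,S_k(\tau^2)^{1/2}.$$
The constant is $46\sqrt{110}<500$. The $H_r$ lie in a compact set. Any limit point $H$ has eigenvalues $\mu$ and diagonal $\lambda$, so $E_\star=\operatorname{off}(H)$ has the required properties.

It remains to allow ties in $\lambda$. Add $\varepsilon(n,n-1,\dots,1)$ to both $\lambda$ and $\mu$. This leaves $\delta$ and $m$ unchanged, makes $\lambda$ strictly decreasing, and changes $\tau$ continuously. Apply the case just proved, and take a limit point of the perturbations as $\varepsilon\to0$. ∎

**Corollary 4.5 (Approximate convexity).** *Fix $\lambda$. Every convex combination of ordered spectra produced by Hermitian zero-diagonal perturbations of norm at most $\varepsilon$ is produced by one of norm at most $500\sqrt2\,\varepsilon$.*

*Proof.* The quantity (1.1) is convex in $\mu$, and the nonincreasing $\mu$ with $\lambda\prec\mu$ form a convex set. Apply (1.2) in both directions. ∎

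## 5. Equispaced eigenvalues

For equal gaps, $\tau_1$ reduces to a familiar quantity from harmonic analysis. The *bounded lower oscillation* norm of Coifman and Rochberg [6] has the discrete form
$$\|m\|_{\rm BLO}=\max_{0\le p<q\le n}\frac1{q-p+1}\sum_{k=p}^q\Big(m_k-\min_{p\le l\le q}m_l\Big).$$

**Corollary 5.1.** *Suppose that $g_1=\dots=g_{n-1}=\eta$ and $\lambda\prec\mu$. Then, up to universal constant factors,*
$$\min_{E\in\mathcal E(\lambda,\mu)}\|E\|^2\asymp\|\delta\|_\infty^2+\eta\,\|m\|_{\rm BLO}.$$

*Proof.* The second sum in (1.1) has $|J|+1\le2|J|$ terms, and those with $k=0$ or $k=n$ have $m_k$ equal to the minimum. Hence
$$\max\{\|\delta\|_\infty^2,\ 2\eta\|m\|_{\rm BLO}\}\le\tau_1^2\le\|\delta\|_\infty^2+4\eta\|m\|_{\rm BLO}.$$
Now apply (1.2). ∎

In the two examples below, $\eta=1$.

**Example 5.2 (The restriction to Q-norms).** Let $n\ge4$ and $\delta=(1,0,\dots,0,-1)$, so that only the extreme eigenvalues move. Coupling the first and last coordinates achieves this with a perturbation of rank two. Its spectral norm is $\sqrt n$ and its trace norm is $2\sqrt n$.

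On the other hand, (1.1) gives $\tau^2=(3,3,2,\dots,2,0)$. So the same spectrum is produced by a tangent perturbation whose spectral norm is bounded independently of $n$.

Every $E\in\mathcal E(\lambda,\mu)$ has $\|E\|_F^2=2n$, so the product of its spectral and trace norms is at least $2n$. Thus no single perturbation is within a universal constant of optimal in both norms. Moreover $\sum_j\tau_j$, which is of order $n$, is not a lower bound for the trace norm up to a constant.

**Example 5.3 (Intermediate windows are needed).** Let $n=r^2$ with $r\ge2$. Take $\delta_i=1/2$ for $i\le r$, $\delta_i=-1/2$ for $r<i\le2r$, and $\delta_i=0$ otherwise. The ratio $\omega(J)/|J|$ is at most $5/4$ for every singleton and for $J=\{1,\dots,n\}$. So the individual shifts and the Frobenius identity are compatible with a perturbation of bounded norm.

However, $J=\{1,\dots,2r\}$ gives $\omega(J)/|J|=r/2+1/4$. Also $0\le m_k\le r/2$, so $\tau_1^2=O(r)$. The smallest tangent perturbation therefore has norm of exact order $n^{1/4}$.

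## 6. Operators with discrete spectrum

Let $A$ be the self-adjoint diagonal operator on $\ell^2$ with entries $\lambda_1\ge\lambda_2\ge\cdots\to-\infty$. Operators bounded below are covered by changing signs. For a nonincreasing real sequence $\mu$, define $\delta$, $m$, $g$ and $\omega(J)$ as before for finite windows, with $m_0=g_0=0$.

**Theorem 6.1 (Spectra of bounded zero-diagonal perturbations).** *There is a bounded self-adjoint $E$ with zero diagonal such that $A+E$ has the eigenvalues $\mu_1\ge\mu_2\ge\cdots$, counted with multiplicity, if and only if*
$$m_k\ge0\ \text{ for all }k\qquad\text{and}\qquad\tau^2:=\sup_J\frac{\omega(J)}{|J|}<\infty .$$
*In that case every such $E$ has $\|E\|\ge\tau/\sqrt2$, and some such $E$ has $\|E\|\le500\,\tau$.*

*Proof.* We first record a standard truncation estimate. Let $H$ be the sum of a nonincreasing diagonal $\tilde\lambda$, finite or tending to $-\infty$, and a self-adjoint perturbation of norm at most $\varepsilon$. Let $H_r$ be its leading $r\times r$ block and $H_r'$ its trailing block. Write $\lambda_k(\cdot)$ for the $k$-th largest eigenvalue. If $k\le r$ and $t=\tilde\lambda_k-\tilde\lambda_{r+1}-2\varepsilon>0$, then
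$$0\le\lambda_k(H)-\lambda_k(H_r)\le\varepsilon^2/t.\tag{6.1}$$
Indeed, $H\le(H_r+\varepsilon^2/t)\oplus(H_r'+t)$ as quadratic forms, and $H_r'+t\le\tilde\lambda_k-\varepsilon\le\lambda_k(H_r)$. The min-max principle gives (6.1).

*Necessity.* By (6.1), the eigenvalues of the finite sections of $A+E$ converge to the $\mu_k$. Apply Schur's inequalities and Theorem 3.1 to the sections, and pass to the limit. This gives $m_k\ge0$ and $\omega(J)\le2|J|\|E\|^2$.

*Sufficiency.* If $\tau=0$, then $\delta=0$ and we take $E=0$. Assume $\tau>0$.

There are infinitely many $N$ with $\mu_N\ge\lambda_{N+1}$. Otherwise $\delta_N<-g_N$ for all large $N$, and $\sum g_N=\infty$ would force $m_k\to-\infty$. Fix such an $N$. Choose an integer $M\ge1$ so large that $h=m_N/M$ satisfies
$$h^2+2h(\lambda_1-\lambda_{N+1})\le\tau^2 .$$
Form the vectors of length $N+M$
$$\lambda'=(\lambda_1,\dots,\lambda_N,\lambda_{N+1},\dots,\lambda_{N+1}),\qquad\mu'=(\mu_1,\dots,\mu_N,\lambda_{N+1}-h,\dots,\lambda_{N+1}-h).$$
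Both are nonincreasing. Since $m'_{N+j}=m_N-jh$, we have $\lambda'\prec\mu'$. The gaps satisfy $g_k'=g_k$ for $k\le N$ and $g_k'=0$ for $k>N$.

Let $J$ be a window, let $J_0=J\cap\{1,\dots,N\}$, and let $j=|J|-|J_0|$. The last $j$ indices lower the minimum in (1.1) by at most $jh$. With $\omega(\emptyset)=0$, it follows that
$$\omega'(J)\le\omega(J_0)+jh^2+2jh(\lambda_1-\lambda_{N+1})\le\tau^2|J| .$$
By (1.2), there is $E^{(N)}\in\mathcal E(\lambda',\mu')$ of norm at most $\varepsilon=500\,\tau$.

Along a subsequence of these $N$, every entry of $E^{(N)}$ converges. The limits define a self-adjoint operator $E$ with zero diagonal and $\|E\|\le\varepsilon$. Fix $k$ and a large $r$. Apply (6.1) to $\operatorname{diag}(\lambda')+E^{(N)}$ for $N\ge r$, and let $N\to\infty$. We obtain
$$\big|\mu_k-\lambda_k\big((A+E)_r\big)\big|\le\frac{\varepsilon^2}{\lambda_k-\lambda_{r+1}-2\varepsilon}.$$
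Letting $r\to\infty$ and using (6.1) once more gives $\lambda_k(A+E)=\mu_k$. ∎

For example, take $\lambda_k=-k$, the spectrum of the harmonic oscillator up to an affine change. Any nonincreasing $\mu$ for which $m$ is nonnegative and bounded is attained. The spectrum $\mu_k=-k+1/k$ is not attained, although its shifts tend to zero and all its partial sums are positive. In that case $\omega(\{1,\dots,b\})/b$ grows like $2\log b$.

## 7. Conclusion

For a Hermitian matrix with simple eigenvalues, majorization and the window inequalities describe, up to universal constants, the spectra that Hermitian tangent perturbations of a given size can produce. The description holds for all gaps and perturbation sizes and in all Q-norms at once. For semibounded operators with compact resolvent, it becomes an exact criterion for bounded zero-diagonal perturbations.

We have not determined the best constant in Theorem 1.1(ii), or the corresponding minimum in Schatten norms with $p<2$. The converse at multiple eigenvalues, where tangency forces whole diagonal blocks of $E$ to vanish, is also left open.
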